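# The Optimal KL Cost of Writing Shallow GELU and ReLU Networks as Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biggs and Guedj (2022) certify deterministic one-hidden-layer networks by writing each hidden unit as the mean of a random function, at a price measured in KL divergence. We determine how far this price can be lowered, over all priors and posteriors on arbitrary functions. For a GELU unit of sharpness $\beta$ in dimension $d$, randomised with variance $\sigma^2$, their price is about $(\beta^2+\sigma^{-2})/2$. We show that the optimum is
$$(1+o(1))\,\frac{\log R\,\log\log R}{4\sigma^2},\qquad R=\sigma^2\min\{\beta^2,d\}\to\infty .$$
This improves the dependence on $\beta$ exponentially, and the lower bound matches including the constant. The case $\beta=\infty$ is ReLU, which therefore has no dimension-free price. For majority votes the optimum has order $\min\{\beta,\sqrt d\}$.

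## 1. Introduction

PAC-Bayesian theorems concern randomised predictors, but most trained networks are deterministic. Biggs and Guedj (2022), henceforth BG22, close this gap for one hidden layer by expressing every unit as an average of random functions. They treat erf and GELU units, and state a general theorem for any unit that can be so expressed. The resulting certificate depends on the noise of the random units and on their KL divergence from a prior.

Their GELU divergence grows quadratically as the activation sharpens, and is infinite in the ReLU limit. This could be a defect of Gaussian weights, or it could be inherent in averaging. We find that almost all of the growth can be removed, and we identify the part that cannot.

**Setting.** Inputs $x$ lie on the unit sphere of $\mathbb R^d$, with $d\ge2$. A hidden unit computes $\phi(u\cdot x)$. With $\Phi$ the standard normal distribution function and $\beta\in[1,\infty]$, put
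$$\phi_\beta(t)=t\,\Phi(\beta t),\qquad \phi_\infty(t)=t_+ .$$
The GELU unit of BG22 is $\beta\phi_\beta$, and the factor $\beta$ does not affect predictions. We use the elementary facts
$$|\phi_\beta(t)|\le|t|,\qquad \phi_\beta(t)-\phi_\beta(-t)=t,\qquad 0\le t_+-\phi_\beta(t)\le 1/\beta .$$
Throughout, $\sigma\in(0,1]$, logarithms are natural, and
$$R=\sigma^2\min\{\beta^2,d\},\qquad \Psi(R)=\log R\,\log\log R .$$

**Overview of our contributions.** The table gives the least KL divergence per unit, for weights within distance one of a reference vector.

| Activation | Requirement on the random unit | Optimal cost |
|---|---|---|
| $\phi_\beta$ | correct mean, bounded output | $\Theta(\min\{\beta,\sqrt d\})$ |
| $\phi_\beta$ | correct mean, variance $\le\sigma^2$ | $(1+o(1))\Psi(R)/(4\sigma^2)$ |
| $\phi_\beta$ | $K$ independent units classify well at margin $\sigma\sqrt K$ | $\Theta(\Psi(\min\{K,R\})/\sigma^2)$ |
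| $\operatorname{erf}(\beta t)$, $\beta^2\le d$ | correct mean, variance $\le1$ | $\Theta(\beta^2)$ |

The second row is the main result. The third shows that the same rate appears with no assumption on means or variances. The fourth, which follows from standard tools, shows that the erf cost of BG22 already has the optimal order.

**Outline.** Section 2 defines the cost and reviews earlier work. Section 3 treats majority votes and Section 4 treats real-valued units. Section 5 discusses the scope of the results. All proofs are in Appendix A.

## 2. Background and Related Work

**PAC-Bayesian bounds for averages.** Write $L$ and $\hat L$ for the true and empirical misclassification risks, averaged over the predictor when it is random. Write $\mathrm{kl}^{-1}$ for the upper inverse of the Bernoulli divergence.

**Theorem 2.1** (BG22, Theorem 4.4). *Fix priors $P^1,\dots,P^K$ on real-valued functions, a matrix $V^0$, $\sigma_V>0$ and $\delta\in(0,1)$. Given posteriors $Q^k$ and a matrix $V$ with columns $v_k$, let $Q$ be the law of $\sum_kw_kh_k$ for independent $w_k\sim N(v_k,\sigma_V^2I)$ and $h_k\sim Q^k$. Let $F$ be its mean. With probability at least $1-\delta$ over an i.i.d. sample of size $m$, every such $Q$ with $L(F)\le2L(Q)$ satisfies*
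$$L(F)\le2\,\mathrm{kl}^{-1}\!\left(\hat L(Q),\ \frac1m\Big[\sum_k\mathrm{KL}(Q^k,P^k)+\frac{\|V-V^0\|_F^2}{2\sigma_V^2}+\log\frac{2\sqrt m}{\delta}\Big]\right).$$

We study the terms $\mathrm{KL}(Q^k,P^k)$.

**Definition 2.2.** A *representation* of $\phi$ around $u^0$ consists of a prior $P$ and posteriors $Q_u$, for $\|u-u^0\|\le1$, on real-valued functions, such that
$$\mathbb E_{h\sim Q_u}h(x)=\phi(u\cdot x)\quad\text{for all }x.$$
Its *cost* is $\sup_u\mathrm{KL}(Q_u,P)$. It has *noise level* $\sigma$ if $\operatorname{Var}_{Q_u}h(x)\le\sigma^2$ for all $u$ and $x$.

Some constraint on the noise is needed. Returning $h/\alpha$ with probability $\alpha$, and zero otherwise, preserves the mean and makes a finite cost arbitrarily small. Variance is the natural constraint, because the variances of independent units add.

**Gaussian units.** Following Germain et al. (2009), BG22 represent $\operatorname{erf}(\beta t)$ by the sign of a Gaussian linear form, at cost $\beta^2$. For $\phi_\beta$ they multiply a gate by an independent linear form:
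$$h(x)=\mathbf 1\{w\cdot x>0\}\,(w'\cdot x),\qquad w\sim N(u,\beta^{-2}I),\quad w'\sim N(u,\sigma_U^2I).\tag{1}$$
This has variance at most $\sigma_U^2+\beta^{-2}$, and their bound pays $(\beta^2+\sigma_U^{-2})/2$ for it.

Widening the prior helps at high precision. The formula for the divergence of Gaussians gives, for $\|u-u^0\|\le1$,
$$\mathrm{KL}\big(N(u,\tau^{-1}I),\,N(u^0,(\tau^{-1}+d^{-1})I)\big)\le c_d(\tau):=\tfrac d2\log(1+\tau/d).\tag{2}$$

**Unbiased compression.** The closest earlier work is that of Daniely and Granot (2019, 2024), who bound sample complexity through short unbiased descriptions of networks. Their first paper needs smooth activations. The second handles ReLU on a given set of $m$ inputs by drawing a random level of accuracy. It uses $O(\log^2m\,\log d)$ bits at unit norm and unit variance.

Random accuracy levels also appear in the debiasing schemes of McLeish (2011) and Rhee and Glynn (2015), and in precision sampling (Andoni et al., 2011). Our construction combines this device with the product form (1).

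**Other Approaches.** Hypercontractivity is an established tool for one-way communication lower bounds (Gavinsky et al., 2007). Hadar et al. (2019) bound the information needed to estimate a correlation. Our iterated logarithm is related to the one Farrell (1964) found in sequential tests for the sign of a mean. Livni and Moran (2020) prove a different limitation of PAC-Bayes, for threshold classifiers. Lemire Paquin et al. (2026) derandomise PAC-Bayesian bounds using smoothness.

## 3. Binary Voters

The binary theorem of BG22 (their Theorem 3.2) uses voters with values $\pm1$. Up to scale, these are the same as bounded units. Indeed, if $|h|\le B$ and $\upsilon$ is uniform on $[-B,B]$, then $\operatorname{sign}(h(x)-\upsilon)$ has conditional mean $h(x)/B$. We treat boundedness together with every moment above the second.

**Theorem 3.1.** *Fix $p\in(2,\infty]$ and let $q\in[1,2)$ be its conjugate exponent. Fix $B$ larger than a constant depending only on $p$. Among representations of $\phi_\beta$ around $0$ with $\|h(x)\|_{L^p(Q_u)}\le B$ for all $u$ and $x$, the least cost is*
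$$\Theta\big(\min\{\beta^2,d\}^{\,1-q/2}\big)\qquad\text{as }\min\{\beta^2,d\}\to\infty .$$

In particular, a vote whose mean is a fixed small multiple of a ReLU unit costs $\Theta(\sqrt d)$. A subpolynomial cost requires heavy tails: no moment of order above two can stay bounded.

## 4. Real-Valued Units

### 4.1. SHEL Networks

We begin with what the slope of the activation alone implies. Part (a) concerns the erf units of the single hidden erf layer (SHEL) networks of BG22.

**Proposition 4.1.** *Let $\epsilon=\max\{1/\beta,(d-1)^{-1/2}\}$.*

*(a) If $\epsilon\le1/4$ and $\beta<\infty$, every representation of $\operatorname{erf}(\beta t)$ with noise level $1$ costs at least $1/(400\epsilon^2)$.*

*(b) Every representation of $\phi_\beta$ with noise level $\sigma$ costs at least $\frac1{16}\big(\sigma^2+\frac1{d-1}\big)^{-1}$.*

In high dimension, then, the erf cost has the optimal order. So does the cost of (1) when $\beta\sigma_U$ is of order one.

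### 4.2. GELU and ReLU Networks

When $\beta\sigma$ is large, neither (1) nor Proposition 4.1(b) is sharp.

**Theorem 4.2.** *The least cost of a representation of $\phi_\beta$ with noise level $\sigma$ is*
$$(1+o(1))\,\frac{\Psi(R)}{4\sigma^2}\qquad\text{as }R\to\infty,$$
*uniformly in $\sigma\in(0,1]$, $\beta\in[1,\infty]$, $d$ and $u^0$.*

The rate has the following informal explanation. Since $t_+=(t+|t|)/2$, the difficulty lies in producing $|t|/2$. To do so with variance $\sigma^2$, a unit must respond with probability about $t^2/(4\sigma^2)$.

There are of order $\log R$ relevant scales of $t$, and their false responses at $t=0$ share one variance budget. The unit must therefore detect $t$ at $\sqrt{2\log\log R}$ standard deviations, which takes $t^{-2}\log\log R$ nats. It thus spends more than $k$ nats with probability about $\log\log R/(4\sigma^2k)$. Integrating over $k$ gives the rate.

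The following unit attains it.

**Definition 4.3** (Ladder unit). Fix $\theta\in(1,2)$ and take $R$ large. Put $\eta=\theta-1$ and $A=\sqrt{2\log\log R}$. Choose precisions
$$s_j=s_0\theta^{2j},\qquad \frac{\theta^4A^2}{4\sigma^2}\le s_0<\frac{\theta^6A^2}{4\sigma^2},$$
such that $s_{j_{\max}}=\beta^2$ for an integer $j_{\max}$. For ReLU take $j_{\max}=\infty$. Let $J\le j_{\max}$ be a random level with
$$\mathbb P(J\ge j)=\pi_j:=\frac{s_0}{s_jr_j},\qquad r_j:=\min\{1,\sqrt{d/s_j}\}\qquad(0\le j\le j_{\max}).$$
Take standard Brownian motions $W,W'$ in $\mathbb R^d$, independent of each other and of $J$, and set
$$w_j=u+\frac{W(s_j)}{s_j},\qquad w_j'=u+\frac{W'(\eta s_j)}{\eta s_j}.$$
The gates are $S_{-1}=0$ and
$$S_j=\operatorname{sign}(w_j\cdot x)\,\mathbf 1\{\sqrt{s_j}\,|w_j\cdot x|>A\},$$
with the indicator omitted at $j=j_{\max}$. The unit is
$$h(x)=\frac12\,w_0'\cdot x+\frac12\sum_{j=0}^{J}\frac{S_j-S_{j-1}}{\pi_j}\,(w_j'\cdot x).$$

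A ladder with a single level has the form (1). With more levels, each gate abstains until it is confident, and the expensive gates are rarely drawn.

**Corollary 4.4.** *Fix a reference matrix $U^0\in\mathbb R^{K\times d}$, and write $u_k$ for the rows of $U$.*

*(a) For finite $\beta$ and $\beta\sigma\to\infty$, Theorem 2.1 applies to GELU networks with units of noise level $\sigma$ satisfying, for all $U$,*
$$\sum_k\mathrm{KL}(Q^k,P^k)\le(1+o(1))\frac{\Psi(\beta^2\sigma^2)}{4\sigma^2}\|U-U^0\|_F^2 .$$

*(b) For any priors $P^k$ there is a $U$ with $\|U-U^0\|_F^2=K$ such that all posteriors with means $\phi_\beta(u_k\cdot x)$ and noise level $\sigma$ satisfy, as $R\to\infty$,*
$$\sum_k\mathrm{KL}(Q^k,P^k)\ge(1-o(1))\frac{\Psi(R)}{4\sigma^2}\|U-U^0\|_F^2 .$$

*(c) If $\log K=o(\log R)$, correlating the units does not help. For any prior $P$ on functions there is such a $U$ for which the same lower bound applies to $\mathrm{KL}(Q,P)$, whenever $Q$ has mean $\sum_k\phi_\beta(u_k\cdot x)$ and variance at most $K\sigma^2$.*

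**Differences to Daniely and Granot (2024).** Their factor $\log d$ comes from encoding with finite strings, which a KL bound does not need. The comparable part of their cost is $\log^2m$, with one logarithm from the description length and one from the variance. Abstention reduces the second to an iterated logarithm. Working in the span of $m$ given inputs, our unit costs $O(\log m\log\log m)$ at unit norm and unit variance.

### 4.3. General Form

One might hope to escape the lower bound with biased units, or with units of infinite variance. We now ask only that the randomised network classify well.

Call a family $(Q_u)_{\|u\|\le1}$ *$(K,\sigma)$-faithful* if, for all $u_1,\dots,u_K$ in the unit ball, $v\in\{\pm1\}^K$, $b\in\mathbb R$, inputs $x$ and labels $y\in\{\pm1\}$,
$$y\Big(b+\sum_kv_k\phi_\beta(u_k\cdot x)\Big)\ge\sigma\sqrt K\quad\Longrightarrow\quad\mathbb P\Big\{y\Big(b+\sum_kv_kh_k(x)\Big)\le0\Big\}\le\frac1{200},$$
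where the $h_k\sim Q_{u_k}$ are independent.

**Theorem 4.5.** *Let $K^{-1/2}\le\sigma\le1/30$. Over all priors $P$ and all $(K,\sigma)$-faithful families, the least value of $\sup_u\mathrm{KL}(Q_u,P)$ is*
$$\Theta\big(\sigma^{-2}\,\Psi(\min\{K,R\})\big)\qquad\text{as }\min\{K,R\}\to\infty,$$
*with universal constants.*

For ReLU networks in high dimension, randomising every unit independently by a common rule thus forces a factor $\log K\log\log K$ in the width.

## 5. Discussion

**Data-dependent priors.** The lower bound of Theorem 4.2 holds for every prior and every reference vector. It therefore limits any formula that charges for the distance to reference weights, including weights learned on part of the sample. The hard displacements are also plentiful: they include almost all vertices of a cube (Remark A.3).

**Scope.** These results limit the averaging method and independent randomisation of units. They do not limit the sample complexity of ReLU networks, for which dimension-free bounds exist (Neyshabur et al., 2015). They concern constructions valid at every input, as those of BG22 are.

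The $o(1)$ terms decay slowly, and we claim no numerical gain on MNIST. The experiments of BG22 have $\beta\sigma_U\in[1/4,1]$, where Proposition 4.1 already shows that their cost has the optimal order. To use Corollary 4.4(a), the condition $L(F)\le2L(Q)$ must hold for the new posterior, and $\hat L(Q)$ must be evaluated for it.

**Summary.** In high dimension, the quadratic dependence on $\beta$ is necessary for erf units. For GELU units it can be reduced to order $\beta$ with votes, and to order $\log\beta\log\log\beta$ at fixed variance, and no further. For ReLU the same laws hold with $\sqrt d$ in place of $\beta$.

## Appendix A. Proofs

### A.1. A lower bound on the cube

Let $\mathcal C=\{\pm n^{-1/2}\}^n$. Norms and inner products of functions on $\mathcal C$ refer to the uniform measure. The noise operator $T_\rho$ multiplies Fourier coefficients of degree $i$ by $\rho^i$. Bonami's (1970) inequality states that
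$$\|T_\rho f\|_b\le\|f\|_a\qquad\text{if }1<a\le b\text{ and }\rho^2\le\frac{a-1}{b-1}.\tag{3}$$

Consider posteriors $(Q_\Delta)_{\Delta\in\mathcal C}$ on functions $h:\mathcal C\to\mathbb R$, with finite second moments and $\mathrm{KL}(Q_\Delta,P)\le\kappa$. A representation gives such a family with $n=d-1$: place $\mathcal C$ in a subspace orthogonal to $u^0$ and take $u=u^0+\Delta$. Then $u\cdot x=\Delta\cdot x$ for $x\in\mathcal C$.

Under $\mathbb P_\rho$, draw $\Delta$ uniformly and then $h\sim Q_\Delta$. Obtain $x$ by flipping each coordinate of $\Delta$ independently with probability $(1-\rho)/2$. The law of $(\Delta,h)$ does not depend on $\rho$. The variable $t=\Delta\cdot x$ has mean $\rho$ and variance at most $1/n$. Put $M(\rho)=\mathbb E_\rho h(x)$.

Let $\bar P$ be the marginal law of $h$, with expectation $\bar{\mathbb E}$. Define
$$g_h(\Delta)=\frac{dQ_\Delta}{d\bar P}(h),\qquad \iota=\log g_h(\Delta),\qquad G(k)=\mathbb P(\iota>k).$$
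Each $g_h$ has mean one on $\mathcal C$. For every interval $\mathcal J$,
$$\mathbb E_\rho[h(x)\mathbf 1\{\iota\in\mathcal J\}]=\bar{\mathbb E}\,\big\langle T_\rho(g_h\mathbf 1\{\log g_h\in\mathcal J\}),h\big\rangle .$$
The mixture $\bar P$ minimises the average divergence, so $\mathbb E\iota\le\kappa$. Since $g\log g\ge-1$,
$$\int_0^\infty G(k)\,dk=\mathbb E\,\iota_+\le\bar\kappa:=\kappa+1.\tag{4}$$

Split the range of $\iota$ into shells $\mathcal J_0=(-\infty,1]$ and $\mathcal J_j=(2^{j-1},2^j]$ for $j\ge1$. Let $m_j=m_j(h)$ be the mean of $g_h\mathbf 1\{\log g_h\in\mathcal J_j\}$. Then
$$\sum_jm_j=1,\qquad \bar{\mathbb E}\sum_j2^jm_j\le1+2\,\mathbb E\iota_+\le3\bar\kappa.\tag{5}$$

**Lemma A.1.** *For $0<\rho\le1$,*
$$|M(\rho)+M(-\rho)-2M(0)|\le Z(\rho)+\sum_\pm\mathbb E_{\pm\rho}\big[|h(x)|\,\mathbf 1\{\rho^2\iota>\tfrac12\}\big],$$
*where*
$$Z(\rho)=2e^2\sum_{j\ge0}\min\{1,2^j\rho^2\}\ \bar{\mathbb E}\big[(m_j+e^{-2^j})\|h\|_2\big].$$

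*Proof.* Consider shell $j$, and write $k=2^j$ and $f=g_h\mathbf 1\{\log g_h\in\mathcal J_j\}$.

Suppose that $k\rho^2\le1$. The operator $T_\rho+T_{-\rho}-2T_0$ annihilates degrees zero and one. On degree $i\ge2$ its multiplier lies between $0$ and $2\rho^i\le2k\rho^2k^{-i/2}$. By (3) and $f\le e^k$,
$$\|(T_\rho+T_{-\rho}-2T_0)f\|_2\le2k\rho^2\|T_{k^{-1/2}}f\|_2\le2k\rho^2\|f\|_{1+1/k}\le2k\rho^2(em_j)^{k/(k+1)}.$$
Separating the cases $m_j\ge e^{-k-1}$ and $m_j<e^{-k-1}$ gives $(em_j)^{k/(k+1)}\le e^2(m_j+e^{-k})$. By Cauchy–Schwarz, the shell contributes at most the $j$th term of $Z(\rho)$.

Suppose instead that $k\rho^2>1$. Then $j\ge1$ and $\rho^2\iota>1/2$ on the shell, so the sum over $\pm$ covers its contributions to $M(\pm\rho)$. Its contribution to $2M(0)$ is at most $2\bar{\mathbb E}[m_j\|h\|_2]$ in absolute value, which the $j$th term of $Z(\rho)$ covers. ∎

**Proposition A.2.** *Let $\sigma\le1$ and $\epsilon\ge n^{-1/2}$. Suppose that, for all $\Delta,x\in\mathcal C$,*
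$$|\mathbb E_{Q_\Delta}h(x)-(\Delta\cdot x)_+|\le\epsilon,\qquad\operatorname{Var}_{Q_\Delta}h(x)\le\sigma^2 .$$
*Then $\kappa\ge(1-o(1))\Psi(\sigma^2/\epsilon^2)/(4\sigma^2)$ as $\sigma/\epsilon\to\infty$, uniformly in all other parameters.*

*Proof.* Put $\Lambda=\log(\sigma^2/\epsilon^2)$ and $\ell=\log\Lambda$. Fix $\alpha\in(0,1/2)$ and put $\lambda=(1-\alpha)\ell$. We may assume $\sigma^2\bar\kappa\le\Lambda\ell$, since otherwise the conclusion holds.

The condition on the means gives $|M(\rho)-\rho_+|\le2\epsilon$. Hence, for $\rho\ge0$,
$$M(\rho)+M(-\rho)-2M(0)\ge\rho-8\epsilon.\tag{6}$$
For $|\rho|\le\sigma/\Lambda$ we also have
$$\mathbb E_\rho h(x)^2\le\bar\sigma^2:=\sigma^2+(\sigma/\Lambda+2\epsilon)^2=(1+o(1))\sigma^2 .$$

We integrate Lemma A.1 against $d\rho/\rho^2$. All integrals below are over $[\epsilon,\sigma/\Lambda]$, so $\int d\rho/\rho=\Lambda/2-\ell$. By (6), the integral of the left side is at least $\Lambda/2-\ell-8$. For $a>0$, the substitution $k=a/\rho^2$ and (4) give
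$$\int G(a/\rho^2)\,\frac{d\rho}{\rho^3}\le\frac{\bar\kappa}{2a}.\tag{7}$$
Define the events
$$\mathcal I_\rho=\{\tfrac12<\rho^2\iota\le\lambda\},\qquad\mathcal B_\rho=\mathcal I_\rho\cap\{|h(x)|>H_\rho\},\qquad\text{where }H_\rho=\frac{\sigma^2}{\ell^2\rho}.$$
The right side of Lemma A.1 splits into four parts.

*Part 1: the term $Z$.* We have $\int\min\{1,k\rho^2\}\rho^{-2}d\rho\le2\sqrt k$. Also $\bar{\mathbb E}\|h\|_2^2=\mathbb E_0h(x)^2\le\bar\sigma^2$ and $\sum_j2^{j/2}e^{-2^j}<1$. Cauchy–Schwarz and (5) yield
$$\int Z(\rho)\frac{d\rho}{\rho^2}\le4e^2\bar\sigma\big(\sqrt{3\bar\kappa}+1\big)=O(\sqrt{\Lambda\ell})=o(\Lambda).$$

*Part 2: the event $\mathcal I_\rho\setminus\mathcal B_\rho$.* By (7) with $a=1/2$, this contributes at most
$$2\int H_\rho\,\mathbb P(\mathcal I_\rho)\frac{d\rho}{\rho^2}\le\frac{2\sigma^2\bar\kappa}{\ell^2}=o(\Lambda).$$

*Part 3: the event $\mathcal B_\rho$.* For each value of $\iota$ we have $\int\mathbf 1_{\mathcal I_\rho}\,d\rho/\rho\le\frac12\log(2\lambda)$. For large $\Lambda$, Markov's inequality therefore gives
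$$\sigma^2\int\mathbb P_0(\mathcal B_\rho)\frac{d\rho}{\rho^3}\le\frac{\ell^4}{\sigma^2}\,\mathbb E_0\Big[h(x)^2\int\mathbf 1_{\mathcal I_\rho}\frac{d\rho}\rho\Big]\le\ell^5.\tag{8}$$

We transfer this estimate to $\mathbb P_{\pm\rho}$. Fix $h$. Let $f=g_h\mathbf 1_{\mathcal I_\rho}$ have mean $\mu\le1$, and let $b=\mathbf 1\{|h|>H_\rho\}$ have mean $\nu$. If $\mu<e^{-1/\rho^2}$, then $\langle T_{\pm\rho}f,b\rangle<e^{-1/\rho^2}$. Otherwise, Hölder's inequality, (3) and $f\le e^{\lambda/\rho^2}$ give
$$\langle T_{\pm\rho}f,b\rangle\le\|f\|_{1+\alpha\rho^2}\,\nu^{\frac\alpha{1+\alpha}}\le e^{\alpha\lambda}\mu^{1-\alpha\rho^2}\nu^{\frac\alpha{1+\alpha}}\le e^{1+\alpha\lambda}\mu\,\nu^{\frac\alpha{1+\alpha}}.$$
Now $\bar{\mathbb E}\mu=\mathbb P(\mathcal I_\rho)$ and $\bar{\mathbb E}[\mu\nu]=\mathbb P_0(\mathcal B_\rho)$. Averaging over $h$ and applying Hölder's inequality gives
$$\mathbb P_{\pm\rho}(\mathcal B_\rho)\le e^{-1/\rho^2}+e\,\Lambda^{\alpha(1-\alpha)}\,\mathbb P(\mathcal I_\rho)^{\frac1{1+\alpha}}\,\mathbb P_0(\mathcal B_\rho)^{\frac\alpha{1+\alpha}}.$$
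Integrate, apply Hölder's inequality once more, and use (7) and (8):
$$\sigma^2\int\mathbb P_{\pm\rho}(\mathcal B_\rho)\frac{d\rho}{\rho^3}\le1+e\,\Lambda^{\alpha(1-\alpha)}(\Lambda\ell)^{\frac1{1+\alpha}}\,\ell^5=o(\Lambda).$$
The last step holds because $\alpha(1-\alpha)+\frac1{1+\alpha}=1-\frac{\alpha^3}{1+\alpha}<1$. By Cauchy–Schwarz, first in the expectation and then in $\rho$, this part contributes at most
$$\sum_\pm\bar\sigma\Big(\frac\Lambda2\int\mathbb P_{\pm\rho}(\mathcal B_\rho)\frac{d\rho}{\rho^3}\Big)^{1/2}=o(\Lambda).$$

*Part 4: the event $\rho^2\iota>\lambda$.* The same two applications of Cauchy–Schwarz, with (7), bound this part by
$$2\bar\sigma\Big(\frac\Lambda2\cdot\frac{\bar\kappa}{2\lambda}\Big)^{1/2}=\bar\sigma\sqrt{\Lambda\bar\kappa/\lambda}.$$

Altogether, $(\frac12-o(1))\Lambda\le\bar\sigma\sqrt{\Lambda\bar\kappa/\lambda}$. Hence $\sigma^2\kappa+1\ge(\frac14-o(1))(1-\alpha)\Lambda\ell$. Since $\alpha$ was arbitrary, the result follows. ∎

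**Remark A.3.** Suppose that suitable posteriors of divergence at most $\kappa$ exist only on a set $\mathcal U\subset\mathcal C$ of density $\mu$. Given $\Delta$, draw a uniform diagonal sign matrix $O$ conditioned on $O\Delta\in\mathcal U$. Draw $h\sim Q_{O\Delta}$ and return $x\mapsto h(Ox)$. For the prior, use an unconditioned $O$ and $h\sim P$.

This family meets the hypotheses on all of $\mathcal C$, with divergence at most $\kappa+\log(1/\mu)$. So $\mu\to0$ whenever $\kappa$ falls short of the bound in Proposition A.2 by a fixed proportion.

### A.2. Proof of Theorem 3.1

*Lower bound.* Let $\epsilon=\max\{1/\beta,(d-1)^{-1/2}\}$ and $\rho=16\epsilon\le1$. Inequality (6) uses only the means, so the second difference of $M$ is at least $8\epsilon$.

By Hölder's inequality and (4), the sum over $\pm$ in Lemma A.1 is at most $2B(2\rho^2\bar\kappa)^{1/q}$. Since $p\ge2$, the variable $\|h\|_2$ has $L^p(\bar P)$ norm at most $B$. Hölder's inequality with the weights $m_j$, together with (5), gives
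$$Z(\rho)\le2e^2B\big[(3\rho^2\bar\kappa)^{1/q}+\rho^2\big].$$
Thus $\epsilon\le CB(\epsilon^2\bar\kappa)^{1/q}$ for a universal $C$. Equivalently, $\bar\kappa\ge(CB)^{-q}\epsilon^{q-2}$.

*Upper bound.* Multiply $\phi_\beta$ by a fixed smooth, compactly supported function equal to one on $[-1,1]$, and call the product $f$. It is bounded and Lipschitz uniformly in $\beta$. For finite $\beta$, $\|f'''\|_\infty\le C\beta^2$.

Take a smooth dyadic partition of unity $\sum_{j\ge0}\zeta_j(\omega)=1$. Here $\zeta_0$ has compact support, and $\zeta_j=\zeta(2^{-j}\cdot)$ for $j\ge1$, with $\zeta$ compactly supported away from zero. Define $\psi_j$ by
$$\hat\psi_j(\omega)=\hat f(\omega)\,\zeta_j(\omega)\,e^{4^{-j}\omega^2/2}.$$
Then $f(t)=\sum_j\mathbb E\,\psi_j(t+2^{-j}\xi)$ for standard normal $\xi$.

For $j\ge1$, $\psi_j$ is the convolution of $f$ with $2^j\chi(2^j\cdot)$, where $\chi$ is a fixed Schwartz function whose moments all vanish. Taylor's theorem gives
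$$\|\psi_j\|_\infty\le Ca_j,\qquad a_j:=\min\{2^{-j},\beta^28^{-j}\}.$$
The same bound holds for $j=0$ because $f$ is bounded.

With probability $p_j$, return $h(x)=\psi_j(w\cdot x)/p_j$ for $w\sim N(u,4^{-j}I)$. With the remaining probability, return zero. The mean is correct. Using the same $p_j$ and the Gaussians of (2) in the prior, the cost is at most $\sum_jp_jc_d(4^j)$.

Define the real number $j_0$ by $4^{j_0}=\min\{\beta^2,d\}$. Then
$$a_j^q\,c_d(4^j)\le C\,2^{(2-q)j_0}\,(1+|j-j_0|)\,2^{-(2-q)|j-j_0|}.\tag{9}$$
To check this, consider three cases.

- If $j\le j_0$, use $a_j\le2^{-j}$ and $c_d(4^j)\le4^j$.
- If $j>j_0$ and $\beta^2\le d$, use $a_j\le\beta^28^{-j}$ and $c_d(4^j)\le4^j$.
- If $j>j_0$ and $\beta^2>d$, use $a_j\le2^{-j}$ and $c_d(4^j)\le d(1+j-j_0)$.

For $p=\infty$, take $p_j=a_j/2$, so that $|h|\le2C$. For finite $p$, take
$$p_j=\tfrac14\min\big\{2^{-j/2},\ a_j^q\,2^{(1-q/2)|j-j_0|}\big\}.$$
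Since $q(p-1)=p$, this gives
$$\mathbb E|h(x)|^p\le C^p\sum_jp_j^{1-p}a_j^p\le C_p\sum_j\big(2^{-j(p+1)/2}+2^{-(p-1)(1-q/2)|j-j_0|}\big)=O_p(1).$$
In both cases $\sum_jp_j\le1$, and (9) bounds the cost by $O_p(2^{(2-q)j_0})$. ∎

### A.3. Proof of Proposition 4.1

For a probability density $g$ on the cube, write $\operatorname{Ent}(g)$ for the mean of $g\log g$. The strong data processing inequality (Ahlswede and Gács, 1976) states that $\operatorname{Ent}(T_\rho g)\le\rho^2\operatorname{Ent}(g)$. The law of $(h,x)$ under $\mathbb P_\rho$ therefore has divergence at most $\rho^2\kappa$ from its law under $\mathbb P_0$.

Squared Hellinger distance is at most KL divergence. So Cauchy–Schwarz gives
$$|M(\rho)-M(0)|\le|\rho|\sqrt{2\kappa\,\big(\mathbb E_\rho h(x)^2+\mathbb E_0h(x)^2\big)}.\tag{10}$$

(a) Take $\rho=4\epsilon$. By Chebyshev's inequality, $t\ge\epsilon\ge1/\beta$ with probability at least $8/9$. Hence $M(\rho)\ge\frac89\operatorname{erf}(1)-\frac19>0.6$, while $M(0)=0$. Both second moments are at most $2$, so (10) gives $\kappa\ge0.36/(128\epsilon^2)$.

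(b) Here $M(\rho)-M(-\rho)=\rho$ and $\mathbb E_\rho h(x)^2\le\sigma^2+\rho^2+1/(d-1)$. Apply (10) at $\pm\rho$, divide by $\rho$, and let $\rho\to0$. ∎

### A.4. Proof of Theorem 4.2

The lower bound is Proposition A.2 with $\epsilon=\max\{1/\beta,(d-1)^{-1/2}\}$, for which $R/2\le\sigma^2/\epsilon^2\le R$.

For the upper bound we analyse the ladder unit. Implicit constants depend only on $\theta$. Put $\Lambda=\log R$, so that $e^{-A^2/2}=1/\Lambda$. For large $R$ we have $\sigma^{-2}\le s_0<\min\{\beta^2,d\}$. Hence
$$\pi_0=1,\qquad\frac{\pi_{j+1}}{\pi_j}\le\frac1\theta,\qquad\sum_{j\le j_{\max}}r_j=O(\Lambda),\qquad\frac1{s_0}=o(\sigma^2).$$
In particular, $J$ is well defined and almost surely finite.

Fix any $u\in\mathbb R^d$ and any input $x$. Write $t=u\cdot x$ and $h(x)=\frac12w_0'\cdot x+\frac12X$. The law of $X$ is the same at $t$ and at $-t$, so assume $t\ge0$. Put $z_j=t\sqrt{s_j}$, so that $\sqrt{s_j}\,w_j\cdot x\sim N(z_j,1)$.

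*The main term.* Define idealised gates by $\bar S_{-1}=0$ and, for $0\le j<j_{\max}$,
$$\bar S_j=\begin{cases}0,&z_j\le A/\sqrt\theta,\\ |S_j|,&A/\sqrt\theta<z_j\le A\sqrt\theta,\\ 1,&z_j>A\sqrt\theta.\end{cases}$$
If $j_{\max}$ is finite, set $\bar S_{j_{\max}}=1$. Let $\bar X$ be $X$ with $\bar S$ in place of $S$.

If $t=0$ and $j_{\max}=\infty$, then $\bar X=0$. Otherwise, at most one index falls in the middle case, because $z_{j+1}=\theta z_j$. The sequence $\bar S$ therefore jumps from $0$ to $1$ exactly once, at an index $j^*$ determined by $W$. Either $j^*=0$ or $z_{j^*}\le A\theta^{3/2}$. We have
$$\bar X=(w_{j^*}'\cdot x)\,\mathbf 1\{J\ge j^*\}/\pi_{j^*}.$$
Given $j^*$, this variable has mean $t$ and variance
$$t^2\Big(\frac1{\pi_{j^*}}-1\Big)+\frac1{\eta s_{j^*}\pi_{j^*}}\le\frac{A^2\theta^3+1/\eta}{s_0}.$$
Consequently $\operatorname{Var}\bar X\le4\sigma^2/\theta+o(\sigma^2)$.

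*The error term.* Put
$$e_j=S_j-\bar S_j,\qquad D_j=(e_j-e_{j-1})(w_j'\cdot x),\qquad b_j^2=\mathbb ED_j^2/\pi_j .$$
Then $X-\bar X=\sum_jD_j\mathbf 1\{J\ge j\}/\pi_j$. For $i\le j$, the expected absolute product of terms $i$ and $j$ is at most
$$b_ib_j\sqrt{\pi_j/\pi_i}\le b_ib_j\,\theta^{-(j-i)/2}.$$
Independence of $W$ and $W'$ gives $b_j^2=(r_j/s_0)(z_j^2+1/\eta)\,\mathbb E(e_j-e_{j-1})^2$. Since $r_j$ is nonincreasing and $z_{j+1}=\theta z_j$, it follows that
$$\mathbb E(X-\bar X)^2\le C\sum_jb_j^2\le\frac{C'}{s_0}\sum_jr_j(1+z_j^2)\,\mathbb P(e_j\ne0).$$
The last sum is $O(1)$, uniformly in $t$. To see this, divide its indices into three groups and let $\xi$ be standard normal.

- If $j<j_{\max}$ and $z_j\le1/A$, then $\mathbb P(e_j\ne0)\le\mathbb P(|\xi|>A-1/A)\le e/\Lambda$. These terms total $O(1)$ because $\sum_jr_j=O(\Lambda)$.
- If $j<j_{\max}$ and $z_j>1/A$, then in each case of the definition an error requires a normal deviation of at least $c\max\{A,z_j\}$, for some $c=c(\theta)>0$. There are $O(\log A)$ such indices with $z_j\le A$, and the remaining $z_j$ grow geometrically. These terms total $o(1)$.
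- If $j=j_{\max}$, then $\mathbb P(e_j\ne0)\le e^{-z_j^2/2}$, so this term is $O(1)$.

Thus $\mathbb E(X-\bar X)^2=o(\sigma^2)$. Also $\operatorname{Var}(w_0'\cdot x)=1/(\eta s_0)=o(\sigma^2)$. The standard deviation of $h(x)$ is at most $\sigma/\sqrt\theta+o(\sigma)$, which is below $\sigma$ for large $R$.

*The mean.* For finite $\beta$, independence and telescoping give
$$\mathbb EX=t\,\mathbb ES_{j_{\max}}=t\,(2\Phi(\beta t)-1).$$
For $\beta=\infty$ they give $\mathbb EX=\lim_jt\,\mathbb ES_j=|t|$. Termwise integration is valid because $\bar X$ is integrable with at most one nonzero term, and $\sum_j\mathbb E|D_j|\le\sum_jb_j\sqrt{\pi_j}<\infty$. In both cases $\mathbb Eh(x)=\phi_\beta(t)$.

*The cost.* Let $P$ be the law of the same unit with $u$ drawn from $N(u^0,I/d)$. Given $J$, the unit is a function of two Brownian paths with drift $u$, of total duration $s_J+\eta s_J=\theta s_J$. The sum of their endpoints, divided by $\theta s_J$, is sufficient for $u$ and has law $N(u,I/(\theta s_J))$. Data processing, (2) and concavity of $c_d$ give, for $\|u-u^0\|\le1$,
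$$\mathrm{KL}(Q_u,P)\le\theta\,\mathbb E\,c_d(s_J)=\theta\int_0^\infty\frac{\mathbb P(s_J>s)}{2(1+s/d)}\,ds .$$
The probability is at most $\min\{1,s_0/s\}$ for $s\le d$ and at most $s_0/\sqrt{sd}$ for $s>d$. It vanishes for $s\ge\beta^2$. Therefore
$$\mathrm{KL}(Q_u,P)\le\frac{\theta s_0}2(\Lambda+3)\le\theta^7\,\frac{(\log R+3)\log\log R}{4\sigma^2}.$$
Let $R\to\infty$ and then $\theta\downarrow1$. ∎

### A.5. Proof of Corollary 4.4

(a) Run the construction with $R=\beta^2\sigma^2$ and $r_j\equiv1$. The mean and variance calculations are unchanged. Take $Q_{u^0}$ as the prior. Sufficiency now gives, for every $u$,
$$\mathrm{KL}(Q_u,Q_{u^0})\le\tfrac\theta2\,\mathbb Es_J\,\|u-u^0\|^2\le\tfrac{\theta s_0}2(\log R+1)\,\|u-u^0\|^2 .$$
Sum over the rows, and let $\theta\downarrow1$ as before.

(b) Apply Proposition A.2 to each row. Every displacement in $\mathcal C$ has norm one.

(c) Place a cube of dimension $d-K$ orthogonally to all rows of $U^0$. Since $K=R^{o(1)}$ and $R\le d$, this dimension is eventually at least $d/2$. Move every row by the same $\Delta$, and divide the random predictor by $K$. The result has mean $\phi_\beta(\Delta\cdot x)$ and noise level $\sigma/\sqrt K$. Apply Proposition A.2 and use $\Psi(R/(2K))=(1-o(1))\Psi(R)$. ∎

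### A.6. Proof of Theorem 4.5

*Upper bound.* Use Theorem 4.2 for $\phi_{\beta'}$, with $\beta'=\min\{\beta,2\sqrt K/\sigma\}$ and noise level $\sigma/30$. The cost has the stated order. The bias of the sum is at most $\sigma\sqrt K/2$. Chebyshev's inequality then bounds the error probability by $4/900<1/200$.

*Lower bound.* Put $a=\sigma\sqrt K\ge1$. We show that clipping $h$ to $[-6a,6a]$, which cannot increase divergence, produces a family covered by Proposition A.2.

Fix $u$ and $x$, and write $\phi=\phi_\beta(u\cdot x)$. Let $\xi_k=h_k(x)-\phi$ for independent $h_k\sim Q_u$. Faithfulness with all $u_k=u$, all $v_k=1$ and $b=-K\phi\pm a$ gives
$$\mathbb P\Big(\Big|\sum_k\xi_k\Big|\le a\Big)\ge0.99 .$$

Let $\xi_k'$ be independent copies. Lévy's inequality for symmetric summands gives
$$\mathbb P\big(\max_k|\xi_k-\xi_k'|>2a\big)\le2\,\mathbb P\Big(\Big|\sum_k(\xi_k-\xi_k')\Big|>2a\Big)\le0.04 .$$
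By independence, $K\,\mathbb P(|\xi_1-\xi_1'|>2a)\le0.05$. If $\mu$ is a median of $\xi_1$, it follows that $K\,\mathbb P(|\xi_1-\mu|>2a)\le0.1$.

With probability at least $0.89$, then, every $\xi_k$ is within $2a$ of $\mu$ and $|\sum_k\xi_k|\le a$. This forces $|\mu|\le3a$. Since $|\phi|\le1\le a$, no $h_k(x)$ is clipped on this event. The sum $Y$ of the clipped values therefore satisfies $\mathbb P(|Y-K\phi|\le a)\ge0.89$.

Let $\varsigma^2=\operatorname{Var}Y$. The centred summands are bounded by $12a$. If $\varsigma>0$, the Berry–Esseen theorem gives
$$0.89\le\frac{2a}{\sqrt{2\pi}\,\varsigma}+\frac{24a}\varsigma .$$
Hence $\varsigma\le30a$. By Chebyshev's inequality, $Y$ is within $2\varsigma$ of its mean with probability at least $3/4$. So $|\mathbb EY-K\phi|\le61a$.

The clipped unit thus has variance at most $(30\sigma)^2$ and bias at most $61\sigma/\sqrt K$. Apply Proposition A.2 with noise level $30\sigma$ and
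$$\epsilon=\frac1\beta+\frac{61\sigma}{\sqrt K}+\frac1{\sqrt{d-1}} .$$
Since $(30\sigma/\epsilon)^2$ is within universal constant factors of $\min\{K,R\}$, this gives the result. ∎
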